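# LOCALIZED MODEL SELECTION BY SHORT RULES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

The region where one regression procedure beats another may depend on few predictors near each point and on all of them overall. We study the cost of competing with the best selection among $M$ bounded candidate estimates made by an arbitrarily long list of rules, each involving at most $k$ of $p$ discrete predictors. Suppose the predictors are independent fair bits, the regression function is bounded, and the errors are normal. For sample size $n$, let $m=\lfloor\log_2(n/\log(pM))\rfloor$, and assume $m\ge1$ and $p\ge4m^2$. We show that the minimax regret equals $P\{\mathrm{Bin}(m,1/2)\le k\}$ up to a factor of order $k^{3/2}$, and that it tends to zero if and only if $(m-2k)/\sqrt k\to\infty$. Upper bounds are also given for certain dependent or unbalanced predictors. The main tool is a Kraft-type inequality for overlapping rules, which also yields the optimal exponent for compressing decision lists under the uniform distribution.

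## 1. INTRODUCTION

Regression procedures often change rank from one part of the predictor space to another. Yang (2008) therefore proposed selecting among them locally, either by cross validation in a neighborhood or by searching a class of preference regions. High-dimensional data were a main motivation. However, his theorem on neighborhoods needs many observations in a small full-dimensional ball, and his theorem on preference regions takes a metric entropy bound as given. This leaves open how much data localized selection needs when there are many predictors.

Two situations show what is involved.

1. A linear model may be the better candidate whenever any one of a great many combinations of three genes is active. Each combination is simple, but together they may involve every gene.
2. A neighborhood in high dimension contains enough data only if it restricts few predictors, and the right predictors change with location. The resulting neighborhoods overlap, and their number is unknown.

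In both cases the selection is simple locally, with no sparsity assumed globally. We ask what this local simplicity alone is worth.

Let $(X_t,Y_t)$, $t=1,\dots,n$, be independent copies of $(X,Y)$, where $Y=f(X)+\varepsilon$. Throughout, $|f|\le1$ and $E(e^{s\varepsilon}\mid X)\le e^{\sigma^2s^2/2}$ for all real $s$, with $\sigma$ known. The candidates $f_1,\dots,f_M$, $M\ge2$, are arbitrary functions bounded by 1. They are fitted on a separate part of the data and treated as fixed. Selection is based on a vector $W=W(X)$ of $p$ discrete or binned predictors, each with between 2 and $q$ levels. We write $\|\cdot\|$ for the $L_2$ norm under the law of $X$, $\log$ for the natural logarithm, and $H$ for the binary entropy function in bits.

A rule specifies the values of some predictors and names a candidate. A list of rules uses, at each point, the first rule that applies. The *regret* of an estimator is its risk minus the loss of the best list whose rules each involve at most $k$ predictors. The length of the list is unrestricted.

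Our main result concerns independent fair binary predictors and normal errors, with $p$ at least of order $(\log n)^2$. It determines the minimax regret within a factor of order $k^{3/2}$ and gives a necessary and sufficient condition for the regret to vanish. The critical sample size is about $4^k\log(pM)$. Selection based on one known set of $k$ predictors needs about $2^k\log M$ observations. Thus letting the relevant predictors vary with location squares the factor $2^k$, while $p$ enters only through its logarithm.

Earlier results do not determine this rate. The preference regions in question have Vapnik–Chervonenkis dimension at least $\binom pk$, so bounds based on that dimension (e.g., Rakhlin, Sridharan, and Tsybakov, 2017) need at least that many observations. Multi-group learning (Tosh and Hsu, 2022; Sun, Chzhen, Ganassali, and Stoltz, 2026) controls the regret on each neighborhood separately, but such guarantees cannot simply be added over overlapping neighborhoods. For recent work on averaging with location-dependent weights, see Gao, He, and Yang (2026).

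The closest work is in computer science, where these lists are called decision lists (Rivest, 1987). Improving on Gopalan, Meka, and Reingold (2013) and Lovett and Zhang (2019), Lovett, Wu, and Zhang (2021) showed that, for independent fair bits, any such list can be shortened to

$$\big(2+k^{-1}\log(1/\epsilon)\big)^{O(k)}\tag{1}$$

rules while changing its output with probability at most $\epsilon$. They also showed that (1) is optimal apart from the constant in the exponent. It is the best previous bound we know of. Combined with standard aggregation, it already gives logarithmic dependence on $p$ for this design, but it locates the critical sample size only up to a power. We find the exact exponent, by a different argument that does not need uniform or independent predictors.

Section 2 gives an illustration, and Section 3 states the inequality behind our results. Sections 4 and 5 treat selection by preference regions and by neighborhoods. Section 6 concludes. The proofs are in the Appendix.

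## 2. A MOTIVATING ILLUSTRATION

Let $W$ consist of independent fair bits. For $S\subset\{1,\dots,m\}$, define

$$T_S=\{W_i=1\text{ for all }i\in S\},\qquad D_S=T_S\cap\{W_i=0\text{ for all }i\le m,\ i\notin S\}.\tag{2}$$

Suppose two candidates both equal $f$ outside the sets $D_S$ with $|S|=k$. On each of these sets they differ by a constant, and one of them is correct. It is then optimal to use the first candidate on the union of those $T_S$ for which it is correct on $D_S$.

Each $T_S$ holds about $n2^{-k}$ observations, but only about $n2^{-m}$ of them bear on the choice. If $m=2k$ and $n=4^k$, each neighborhood contains about $\sqrt n$ observations and about one informative observation. The sets $D_S$ have total probability of order $k^{-1/2}$, and any method errs on a fixed fraction of them.

The quantity suggested by this example is

$$B(m,k)=2^{-m}\sum_{j\le k}\binom mj=P\{\mathrm{Bin}(m,1/2)\le k\}.$$

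The table compares it, for $m=20$, with $2^{k-m}$, the corresponding quantity for one fixed set of $k$ predictors.

| $k$ | 3 | 5 | 8 | 10 |
|---|---|---|---|---|
| $2^{k-20}$ | 0.000008 | 0.00003 | 0.0002 | 0.001 |
| $B(20,k)$ | 0.0013 | 0.021 | 0.25 | 0.59 |

The example uses only $\log_2n$ predictors, and one might expect thousands of predictors to allow far worse patterns of overlap. We show that the example is essentially the worst case.

## 3. RULE LISTS AND THEIR EFFECTIVE LENGTH

**DEFINITION 1.** *A cell $T$ is a set of values of $W$ obtained by fixing some of the coordinates. Its order $|T|$ is the number of coordinates fixed. We write $(i,a)\in T$ if $T$ requires $W_i=a$.*

**DEFINITION 2.** *A list $L$ is a sequence of rules $(T_1,j_1),\dots,(T_N,j_N)$, where the $T_l$ are distinct cells, $T_N$ is the whole space, and $j_l\in\{1,\dots,M\}$. Put*

$$A_l=T_l\setminus\bigcup_{h<l}T_h,\qquad\lambda_l=P(W\in A_l),\qquad f_L=\sum_lf_{j_l}I_{\{W\in A_l\}}.$$

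*For $k\ge1$, $\mathcal L_k$ is the set of lists whose cells all have order at most $k$.*

With two candidates, $\mathcal L_k$ includes every selection whose preference region is a union of cells of order at most $k$.

Suppose that learning a rule costs $v$ in risk. Ignoring rule $l$ costs at most a multiple of $\lambda_l$. The total cost of a list is therefore governed by

$$\Phi_L(v)=\sum_l\min(\lambda_l,v).$$

Bounding it requires some randomness in each predictor given the earlier ones.

*Condition 1.* There are numbers $0<\delta_i(a)\le\Delta_i(a)\le1$ such that, for every predictor $i$ and each of its levels $a$,

$$\delta_i(a)\le P(W_i=a\mid W_1,\dots,W_{i-1})\le\Delta_i(a).$$

**THEOREM 1.** *Under Condition 1, every list and every $0<\theta\le1$ satisfy*

$$\sum_l\lambda_l^\theta\,z(T_l)\le1,\qquad\text{where}\quad z(T)=\prod_{(i,a)\in T}\frac{1-(1-\delta_i(a))^\theta}{\Delta_i(a)^\theta}.\tag{3}$$

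*In particular, for independent fair bits,*

$$\sum_l\lambda_l^\theta\,(2^\theta-1)^{|T_l|}\le1.\tag{4}$$

Neither the number of predictors nor the length of the list appears in the bound. Inequality (4) is sharp for every $\theta$. Indeed, if all the cells $T_S$ in (2) are listed by decreasing $|S|$, then every $\lambda_l$ equals $2^{-m}$, and the binomial theorem gives equality.

The proof constructs disjoint events, as in the set-pair inequality of Tuza (1987). The sets $A_l$ need not be cells, and we handle them by a hitting estimate in the spirit of reverse hypercontractivity (Mossel, Oleszkiewicz, and Sen, 2013).

**COROLLARY 1.** *Let $W$ consist of independent fair bits, and let $L\in\mathcal L_k$. For real $t\ge2k$,*

$$\Phi_L(2^{-t})\le2^{-t(1-H(k/t))}.\tag{5}$$

*For each integer $m\ge2k$, one can keep the last rule and at most $\sqrt{8k}\binom mk$ others while changing the selection with probability at most $\sqrt{8k}\binom mk2^{-m}$. Conversely, if $p\ge m$, there is a list in $\mathcal L_k$ for which keeping the last rule and at most $\frac12\binom mk$ others changes the selection with probability at least $\frac12\binom mk2^{-m}$.*

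This replaces (1) by the optimal trade-off between length and error, each within a factor of order $\sqrt k$.

## 4. PREFERENCE REGION SELECTION

We combine the lists by progressive mixing, a known device (Yang, 2001; Catoni, 2004; Juditsky, Rigollet, and Tsybakov, 2008). Let $\beta=\max(32,4\sigma^2)$, and give each list the weight

$$\nu(L)=\prod_l(4M)^{-1}(2pq)^{-|T_l|}.$$

For $t=0,\dots,n$, let $w_t$ be the probability distribution on lists with

$$w_t(L)\propto\nu(L)\exp\Big\{-\frac1\beta\sum_{s\le t}(Y_s-f_L(X_s))^2\Big\}.$$

Define

$$g_t=\sum_Lw_t(L)f_L,\qquad\hat f=\frac1{n+1}\sum_{t=0}^ng_t.$$

This is a convex combination of the candidates with weights depending on $W$. It uses neither $k$ nor the law of $X$.

**THEOREM 2.** *Let $k\ge1$ and $v=(k+1)\log(2pqM)/n$. For every $L\in\mathcal L_k$,*

$$E\|\hat f-f\|^2\le\|f_L-f\|^2+2\beta\,\Phi_L(v).\tag{6}$$

*(a) If $P(W_i=a\mid W_1,\dots,W_{i-1})\ge\delta>0$ for all $i$ and $a$, and $v\le e^{-k}$, then*

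$$\Phi_L(v)\le v\Big(\frac{e\log(1/v)}{k\delta}\Big)^k.$$

*(b) If the $W_i$ are independent, with arbitrary positive level probabilities, and every cell of $L$ has probability at least $\tau v$ for some $\tau\ge e^k$, then*

$$\Phi_L(v)\le\frac1\tau\Big(\frac{e\log\tau}k\Big)^k.$$

Part (a) allows long-range dependence among the predictors. In part (b), $\tau$ is a lower bound on the expected number of observations in a cell, divided by $(k+1)\log(2pqM)$. The regret is exponentially small in $k$ once $\tau\ge c^k$ for a constant $c>e$. The Appendix shows that this base $e$ cannot be lowered. It also shows that, with no condition on the design, the regret can be of order at least $\min\{1,\binom pk/n\}$.

For matching lower bounds we use the following model.

*Condition 2.* $X=(W,V)$, where $W$ consists of $p$ independent fair bits and $V$ is an independent uniform variable on $[0,1]$. The error is $N(0,\sigma^2)$ with $\sigma>0$ and is independent of $X$.

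Here $V$ stands for further predictors that the candidates may use. Define the minimax regret by

$$\mathcal R=\sup_{f_1,\dots,f_M}\ \inf_{\tilde f}\ \sup_f\Big\{E\|\tilde f-f\|^2-\min_{L\in\mathcal L_k}\|f_L-f\|^2\Big\},$$

where the infimum is over all estimators and the suprema are over functions bounded by 1.

**THEOREM 3.** *Assume Condition 2. Let $m=\lfloor\log_2(n/\log(pM))\rfloor$, and suppose that $m\ge1$, $p\ge4m^2$, and $1\le k\le p$.*

*(a) For positive constants $c$ and $C$ depending only on $\sigma$,*

$$c\,B(m,k)\le\mathcal R\le Ck^{3/2}B(m,k).$$

*The upper bound is attained by $\hat f$. The lower bound holds even if $f=f_L$ for some $L\in\mathcal L_k$.*

*(b) Along any sequence of such $(n,p,M,k)$, with $\sigma$ fixed,*

$$\mathcal R\to0\quad\text{if and only if}\quad\frac{m-2k}{\sqrt k}\to\infty.$$

*(c) Let $M=2$ and $m\ge2k$, and compare only with selections whose preference region is a union of cells of order at most $k$. The minimax regret then lies between $c\binom mk2^{-m}$ and $Ck^{3/2}\binom mk2^{-m}$.*

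For fixed $k$, part (a) gives the exact order

$$\mathcal R\asymp\frac{\log(pM)}n\Big(\log\frac n{\log(pM)}\Big)^k.$$

If $k/m\to\kappa\in(0,1/2)$ and $m\to\infty$, the regret is $(\log(pM)/n)^{1-H(\kappa)+o(1)}$. Part (b) places the transition at $n=4^k\log(pM)$ and shows that its width on the scale of $\log n$ is of order $\sqrt k$.

### Example

Binning extends the upper bound to continuous predictors. Let $X$ be uniform on $[0,1]^p$ and let $M=2$. Let $A$ be any finite union of boxes, each of which restricts at most $k$ coordinates to intervals of length at least $h$. The number of boxes is arbitrary, and so are their endpoints.

Put $W_i=\lfloor qX_i\rfloor$. The Appendix shows that $A$ contains a union of cells of order at most $k$ that omits at most $4k/(hq)$ of its probability. Set

$$\eta_n=\frac{(\log n)^k\log(pn)}n,\qquad q=\lfloor\eta_n^{-1/(k+1)}\rfloor.$$

Suppose $k$ and $h$ are fixed and $\eta_n\to0$. Theorem 2(b) applies with $\tau=q^{-k}/v$, which is at most $n$ and at least a constant times $q(\log n)^k$. Hence

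$$E\|\hat f-f\|^2\le\|f_1I_A+f_2I_{A^c}-f\|^2+O\big(\eta_n^{1/(k+1)}\big),$$

uniformly over all such $A$. We do not claim that this last exponent is optimal.

## 5. NEIGHBORHOOD-BASED SELECTION

We now drop the common bound $k$ and let an oracle choose a separate neighborhood for each point. Define

$$\ell_j(w)=E\{(f_j(X)-f(X))^2\mid W=w\},\qquad\ell^*(w)=\min_j\ell_j(w).$$

Then $E\ell^*(W)$ is the risk of the ideal localized selection based on $W$. For a cell $T$, let

$$b(T)=\min_j\max_{w\in T}\{\ell_j(w)-\ell^*(w)\}.$$

This is the loss from using a single candidate throughout $T$. We charge the oracle this loss plus the reciprocal of the expected number of observations in $T$. We never charge more than the loss from choosing the worst candidate.

**DEFINITION 3.** *The ideal neighborhood cost is $\bar\rho=E\rho(W)$, where*

$$\rho(w)=\min\Big\{\max_j\ell_j(w)-\ell^*(w),\ \min_{T\ni w}\Big[b(T)+\frac1{nP(W\in T)}\Big]\Big\}.$$

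This bias–variance benchmark is defined whatever the shape of the preference regions. The next theorem determines what a given value of it guarantees.

**THEOREM 4.** *Assume Condition 2 with $\sigma$ fixed, $p\ge\log_2n$, and $\log(pM)=n^{o(1)}$. For fixed $0<\gamma<2$,*

$$\sup_{f_1,\dots,f_M}\ \inf_{\tilde f}\ \sup_{f:\ \bar\rho\le n^{-\gamma}}\big\{E\|\tilde f-f\|^2-E\ell^*(W)\big\}=n^{-\psi(\gamma)+o(1)}.$$

*Here $\psi(\gamma)=0$ for $\gamma\le1/2$. For $\gamma>1/2$, $\psi(\gamma)=1-H(\kappa)$, where $\kappa\in(0,1/2)$ solves $\kappa+H(\kappa)=2-\gamma$. The estimator $\hat f$ attains this rate for every such $\gamma$.*

Thus, in this model, a polynomial rate of approach to the ideal selection is guaranteed exactly when $\gamma>1/2$. If the oracle's cost is $1/n$, the best guarantee is about $n^{-0.227}$.

## 6. CONCLUDING REMARKS

Localized selection in high dimension does not require a short global description of the preference regions. If no predictor is too well determined by the earlier ones, a short description near each point suffices. For independent fair bits, the cost is a binomial tail probability up to a factor of order $k^{3/2}$. The estimator attaining it has leading constant one and does not need to know $k$.

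Three limitations remain. The factor $k^{3/2}$ separates our bounds when $k$ grows, although it affects neither the polynomial rate nor the criterion in Theorem 3(b). The matching lower bounds are proved under Condition 2 only. Finally, $\hat f$ mixes over all lists, and we make no claim that it can be computed efficiently.

## APPENDIX

Below, $c$ and $C$ denote positive constants depending only on $\sigma$.

**Proof of Theorem 1.** Let $\phi(x)=1-(1-x)^\theta$ on $[0,1]$. This function is convex and vanishes at zero, so it is superadditive. It also satisfies

$$\theta x\le\phi(x)\le x.\tag{A.1}$$

Put $\alpha_i(a)=\phi(\delta_i(a))$, so that $\sum_a\alpha_i(a)\le1$. Let $Z=Z_1\times\dots\times Z_p$ be a random cell with independent factors. The factor $Z_i$ equals $\{a\}$ with probability $\alpha_i(a)$, and with the remaining probability it is the set of all levels of predictor $i$.

We claim that, for every law $\mu$ satisfying Condition 1 with the given bounds, every cell $T$, and every $A\subset T$,

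$$P(Z\subset T,\ Z\cap A\ne\emptyset)\ge z(T)\,\mu(A)^\theta.\tag{A.2}$$

The claim implies (3). Indeed, for $h<l$ we have $T_h\cap A_l=\emptyset$, so the events $\{Z\subset T_l,\ Z\cap A_l\ne\emptyset\}$ are disjoint, and their probabilities sum to at most 1.

We prove (A.2) by induction on the number of coordinates. With no coordinates, both sides equal 0 if $A$ is empty and 1 otherwise. For the induction step, let $Z'$ and $T'$ be the projections of $Z$ and $T$ on coordinates $2,\dots,p$. Let $\pi_a=\mu(W_1=a)$ and $\alpha_a=\alpha_1(a)$. Let $A^a\subset T'$ be the section of $A$ at $W_1=a$, and let $s_a=\mu(A\mid W_1=a)$.

The conditional law of the remaining coordinates satisfies Condition 1 with the same bounds, and the law of $Z'$ depends only on these bounds. The induction hypothesis therefore gives

$$h_a:=P(Z'\subset T',\ Z'\cap A^a\ne\emptyset)\ge z(T')s_a^\theta.$$

Suppose first that $T$ requires $W_1=a$. Then the left side of (A.2) equals $\alpha_ah_a$, and $s_a=\mu(A)/\pi_a\ge\mu(A)/\Delta_1(a)$. This gives (A.2).

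Suppose next that $T$ leaves $W_1$ free, so that $z(T)=z(T')$. When $Z_1$ is the set of all levels, $Z$ meets $A$ as soon as $Z'$ meets any one section. The left side of (A.2) is thus at least

$$\sum_a\alpha_ah_a+\Big(1-\sum_a\alpha_a\Big)\max_ah_a.$$

Since $\mu(A)=\sum_a\pi_as_a$, it suffices to show, with $t_a=s_a^\theta$, that

$$\Big(\sum_a\pi_at_a^{1/\theta}\Big)^\theta\le\sum_a\alpha_at_a+\Big(1-\sum_a\alpha_a\Big)\max_at_a.$$

By homogeneity we may assume $\max_at_a=1$. It is then enough to prove that, on the whole unit cube,

$$\Big(\sum_a\pi_at_a^{1/\theta}\Big)^\theta\le1-\sum_a\alpha_a(1-t_a).\tag{A.3}$$

The left side is a norm, because $1/\theta\ge1$, and the right side is affine. So only the vertices need checking. At the vertex whose zero coordinates form the set $G$, the left side equals

$$1-\phi\Big(\sum_{a\in G}\pi_a\Big)\le1-\sum_{a\in G}\phi(\pi_a)\le1-\sum_{a\in G}\alpha_a.$$

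This proves (A.3), and hence (A.2) and (3). Taking $\delta_i(a)=\Delta_i(a)=1/2$ gives (4). ■

**Proof of Corollary 1.** For $0<\theta\le1$ and any design,

$$\Phi_L(v)\le v^{1-\theta}\sum_l\lambda_l^\theta.\tag{A.4}$$

Choose $\theta$ so that $2^{-\theta}=1-k/t$. Then $\theta\le1$ and $2^\theta-1=k/(t-k)\le1$. By (4),

$$\Phi_L(2^{-t})\le2^{-t}\Big(\frac t{t-k}\Big)^t\Big(\frac{t-k}k\Big)^k=2^{-t(1-H(k/t))}.$$

For integers $0<k<m$, we have $\binom mk\ge2^{mH(k/m)}/\sqrt{8k(1-k/m)}$ (MacWilliams and Sloane, 1977, Ch. 10, Lemma 7). Consequently, for $m\ge2k$,

$$\Phi_L(2^{-m})\le\sqrt{8k}\binom mk2^{-m}.\tag{A.5}$$

Keep the last rule and those with $\lambda_l>2^{-m}$. The selection is unchanged on $A_l$ for every rule that is kept. Inequality (A.5) bounds both the number of rules with $\lambda_l>2^{-m}$ and the total probability of the others, as required.

For the converse, list all $T_S$ with $|S|=k$, each naming candidate 1, and let the last rule name candidate 2. Deleting $T_S$ changes the selection on $D_S$, which has probability $2^{-m}$. ■

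**Proof of Theorem 2.** We first establish the standard bound

$$E\|\hat f-f\|^2\le\|f_L-f\|^2+\frac{\beta\log(1/\nu(L))}{n+1}\quad\text{for every list }L,\tag{A.6}$$

following the method of Juditsky et al. (2008).

There are at most $(pq)^r$ cells of order $r$. The weights $(4M)^{-1}(2pq)^{-|T|}$ of all possible rules therefore sum to at most $1/2$, and so $\sum_L\nu(L)\le1$.

Introduce an independent observation $(X_{n+1},Y_{n+1})$, and let $U_t$ be the normalizing sum of $w_t$ for $0\le t\le n+1$. Fix $t\le n$, and condition on the first $t$ observations and on $X_{t+1}$. Evaluate all functions at $X_{t+1}$, and put

$$d_L=f_L-g_t,\qquad y_L=2d_L(f-g_t)/\beta.$$

Since $\beta\ge32$, we have $|y_L|\le1/4$ and $y_L^2\le d_L^2/(2\beta)$. Moreover,

$$(Y_{t+1}-g_t)^2-(Y_{t+1}-f_L)^2=2d_L\varepsilon_{t+1}+\beta y_L-d_L^2.$$

Divide by $\beta$ and exponentiate. Because $\beta\ge4\sigma^2$, the conditional expectation of the result is at most

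$$\exp\{y_L-d_L^2/(2\beta)\}\le\exp(y_L-y_L^2)\le1+y_L.$$

Now $\sum_Lw_t(L)y_L=0$. Averaging over $w_t$ and applying Jensen's inequality gives

$$E(Y_{t+1}-g_t(X_{t+1}))^2\le-\beta E\log(U_{t+1}/U_t).$$

Sum over $t=0,\dots,n$, use $U_0\le1$, and bound $U_{n+1}$ below by the term for $L$. Subtracting $(n+1)E\varepsilon^2$ and using convexity of the squared norm yields (A.6).

Now let $L\in\mathcal L_k$. If $v>1$, then $\Phi_L(v)=1$, and (6) holds because the loss is at most 4. Otherwise $\Phi_L(v)\ge v$. Form $L'$ by keeping the last rule and the rules with $\lambda_l>v$. Then

$$\|f_{L'}-f\|^2\le\|f_L-f\|^2+4\sum_{\lambda_l\le v}\lambda_l,\qquad\log\frac1{\nu(L')}\le nv\big(1+\#\{l:\lambda_l>v\}\big).$$

Applying (A.6) to $L'$ bounds the excess risk by $\beta\Phi_L(v)+\beta v\le2\beta\Phi_L(v)$. This proves (6).

For (a), take $\delta_i(a)=\delta$ and $\Delta_i(a)=1$. By (A.1), $z(T_l)\ge(\theta\delta)^k$. Hence (3) and (A.4) give $\Phi_L(v)\le v^{1-\theta}(\theta\delta)^{-k}$. Choose $\theta=k/\log(1/v)$.

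For (b), take $\delta_i(a)=\Delta_i(a)=P(W_i=a)$. By (A.1),

$$z(T_l)\ge\theta^kP(W\in T_l)^{1-\theta}\ge\theta^k(\tau v)^{1-\theta}.$$

Thus $\Phi_L(v)\le\theta^{-k}\tau^{\theta-1}$. Choose $\theta=k/\log\tau$. ■

All of our lower bounds use the following standard testing argument.

**LEMMA A.1.** *Let the errors be $N(0,\sigma^2)$ and independent of $X$. Suppose that each of $N$ disjoint sets, called blocks, supports $K\ge2$ functions with values in $\{0,1\}$, whose pairwise squared distances lie in $[b,2b]$. Put $a^2=\min\{1,\sigma^2\log K/(4nb)\}$. Let $\mathcal F$ consist of $a$ times the sums obtained by choosing one function from each block. Then*

$$\inf_{\tilde f}\max_{f\in\mathcal F}E\|\tilde f-f\|^2\ge\frac{Na^2b}{20}\ge cN\min\Big(b,\frac{\log K}n\Big).$$

**Proof.** If $K<16$, retain only two functions in each block. Choose the functions uniformly and independently across blocks. Fix a block and condition on the choices in the others. Any two of the remaining laws of the sample have Kullback–Leibler divergence at most $na^2b/\sigma^2\le(\log K)/4$.

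If $K\ge16$, Fano's inequality shows that every test has average error probability at least $1/2$. If $K<16$, the divergence is at most $\log2$, and Pinsker's inequality gives average error probability at least $1/5$. Apply this to the test that picks the scaled function nearest to $\tilde f$ on the block. When it errs, the loss on the block is at least $a^2b/4$. Summing over the blocks proves the lemma. ■

**Proof of Theorem 3.**

*Upper bounds.* With $q=2$ and $p,M\ge2$, the quantity $v$ in Theorem 2 is at most $4k\log(pM)/n\le4k2^{-m}$. If $m\ge2k$, then (6) and (A.5) give, for every $L\in\mathcal L_k$,

$$E\|\hat f-f\|^2-\|f_L-f\|^2\le8\beta k\,\Phi_L(2^{-m})\le Ck^{3/2}\binom mk2^{-m}.\tag{A.7}$$

If $m<2k$, then $B(m,k)\ge1/2$, while the regret is at most 4. This proves the upper bounds in (a) and (c).

*The lower bound due to unknown labels.* Write $F=\sum_{j\le k}\binom mj$. Use as blocks the $F$ sets $D_S$ in (2) with $|S|\le k$. Let $\xi_j(V)$ be the $j$th binary digit of $V$. On the block $D_S$, take the $M$ functions $\xi_j(V)I_{D_S}$. Their pairwise squared distances equal $b=2^{-m-1}$.

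With $a$ as in Lemma A.1, let candidate $j$ equal $a\xi_j(V)$ on the union of the blocks and zero elsewhere. List the cells $T_S$, $|S|\le k$, by decreasing $|S|$. The first cell containing a point of $D_S$ is then $T_S$. So every member of $\mathcal F$ equals $f_L$ for some $L\in\mathcal L_k$. Since $2^{-m}\ge(\log M)/n$, the lemma gives

$$\mathcal R\ge cF\frac{\log M}n.\tag{A.8}$$

*The lower bound due to unknown predictors.* Put $s=\lceil m/(8k)\rceil$ and $m_0=m+1-2s\ge0$. Define $T_S$ and $D_S$ as in (2), with $m_0$ in place of $m$. Use as blocks the $D_S$ with $|S|\le k-1$. There are $N=\sum_{j\le k-1}\binom{m_0}j$ of them.

From the predictors $m+1,\dots,p$, form $s$ disjoint pools of size $Q=\lfloor(p-m)/s\rfloor$. Since $s\le m$ and $p\ge4m^2$, we have $Q\ge\sqrt p\ge2$. For a set $J$ containing one predictor from each pool, let $O_J=\max_{i\in J}W_i$. If $J$ and $J'$ differ in $r\ge1$ pools, then

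$$P(O_J\ne O_{J'})=2\cdot2^{-s}(1-2^{-r})\in[2^{-s},\,2\cdot2^{-s}].$$

On the block $D_S$, take the $K=Q^s$ functions $O_JI_{D_S}$. Lemma A.1 applies with

$$b=2^{-m_0-s}=2^{s-1}2^{-m}\ge s2^{-m}\ge\frac{s\log p}n.$$

Let $f_1$ equal $a$ on the union of the blocks and zero elsewhere, and let the other candidates vanish. Given choices $J_S$, go through the sets $S$ by decreasing size. For each $S$, list the rules $(T_S\cap\{W_i=1\},1)$ for $i\in J_S$, followed by $(T_S,2)$. This list is in $\mathcal L_k$, and it reproduces the corresponding member of $\mathcal F$. Hence

$$\mathcal R\ge cNs\frac{\log p}n.\tag{A.9}$$

We next compare $Ns$ with $F$. Suppose $m\ge2k$. Since $2(s-1)<m/(4k)$,

$$\frac{\binom{m_0}{k-1}}{\binom{m-1}{k-1}}=\prod_{i=0}^{k-2}\Big(1-\frac{2(s-1)}{m-1-i}\Big)\ge\Big(1-\frac1{2k}\Big)^{k-1}\ge\frac12.$$

Therefore

$$s\binom{m_0}{k-1}\ge\frac{sk}{2m}\binom mk\ge\frac1{16}\binom mk.\tag{A.10}$$

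If $m>8k$, then $F\le2\binom mk$, so $Ns\ge F/32$. If $m\le8k$, then $s=1$ and $m_0=m-1$, and Pascal's identity gives

$$F=2N+\binom{m-1}k\le2N+7\binom{m-1}{k-1}\le9N.$$

Thus $Ns\ge F/32$ in all cases. Combining (A.8) and (A.9) with $\log(pM)/n>2^{-m-1}$ gives $\mathcal R\ge cF2^{-m}$. This completes (a).

For (c), repeat the second construction using only the blocks with $|S|=k-1$. Each member of $\mathcal F$ is then obtained by selecting $f_1$ on the union of the cells $T_S\cap\{W_i=1\}$, $i\in J_S$. Because $M=2$, we have $\log p\ge\frac12\log(pM)$. The lower bound follows from Lemma A.1 and (A.10).

*The criterion for consistency.* Suppose $(m-2k)/\sqrt k\to\infty$, and put $t=m-\log_2(4k)$. Then $(t-2k)/\sqrt k\to\infty$ and $v\le2^{-t}$. By (6), (5), and Pinsker's inequality, eventually

$$\mathcal R\le2\beta\,2^{-t(1-H(k/t))}\le2\beta\exp\Big\{-\frac{(t-2k)^2}{2t}\Big\}\to0.$$

Otherwise there are a constant $c_0>0$ and a subsequence along which $m\le2k+c_0\sqrt k$. Pass to a further subsequence on which $k$ is bounded or tends to infinity. In the first case $m$ is bounded, and $B(m,k)\ge2^{-m}$. In the second case $B(m,k)\ge B(\lceil2k+c_0\sqrt k\rceil,k)$, which has a positive limit by the central limit theorem. In both cases, (a) shows that $\mathcal R$ does not tend to zero. ■

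**Proof of Theorem 4.** For the upper bound, fix $k$ and list the cells of order at most $k$ by increasing $b(T)$, stopping at the whole space. Let each cell name a candidate that attains the minimum in $b(T)$. At $w$, the resulting list $L$ has excess loss at most

$$\min\Big\{\max_j\ell_j(w)-\ell^*(w),\ \min_{T\ni w,\ |T|\le k}b(T)\Big\}.$$

This is at most $\rho(w)$, unless $\rho(w)$ is attained by a cell of order greater than $k$. In that case $\rho(w)\ge2^{k+1}/n$, and the excess loss is at most $4\le2n2^{-k}\rho(w)$. Thus

$$\|f_L-f\|^2\le E\ell^*(W)+(1+2n2^{-k})\bar\rho.$$

Let $\gamma>1/2$ and take $k=\lfloor\kappa\log_2n\rfloor$. Since $\log(pM)=n^{o(1)}$, we have $m/\log_2n\to1$, so $m\ge2k$ for large $n$. Inequality (A.7), whose proof did not use $p\ge4m^2$, gives

$$E\|\hat f-f\|^2-E\ell^*(W)\le Cn^{1-\kappa-\gamma}+n^{H(\kappa)-1+o(1)}.$$

The two exponents agree by the choice of $\kappa$. For $\gamma\le1/2$, the trivial bound 4 suffices.

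For the lower bound, fix $\kappa'\in(0,1/2)$ with $\kappa'+H(\kappa')<2-\gamma$. Put $m'=\lfloor\log_2n\rfloor$ and $k=\lfloor\kappa'm'\rfloor$. Use as blocks the $D_S$ with $S\subset\{1,\dots,m'\}$ and $|S|=k$. On each block take the two functions $0$ and $I_{D_S}$, so that $b=2^{-m'}\ge1/n$. Let $f_1$ equal $a$ on the union of the blocks and zero elsewhere, and let the other candidates vanish.

For every $f\in\mathcal F$, we have $\ell^*=0$. Outside the blocks all candidates are correct, so $\rho=0$ there. The cell $T_S$ meets no block other than $D_S$, so $b(T_S)=0$ and $\rho\le2^k/n$ on $D_S$. For large $n$, therefore,

$$\bar\rho\le\binom{m'}k2^{-m'}\frac{2^k}n=n^{\kappa'+H(\kappa')-2+o(1)}\le n^{-\gamma}.$$

Lemma A.1 gives the lower bound $c\binom{m'}k/n=n^{H(\kappa')-1+o(1)}$. Let $\kappa'$ increase to $\kappa$ if $\gamma>1/2$, and to $1/2$ otherwise. ■

**Proof of the statements following Theorem 2.** Take normal errors. In both constructions we apply Lemma A.1 with $K=2$ and with candidates as in the preceding proof.

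Let the predictors be independent and uniform on $q$ levels, with $p\ge qk$. For each $k$-subset $S$ of the first $qk$ predictors, take as a block the event that, among these predictors, exactly those in $S$ equal 1. Its probability is $b=q^{-k}(1-1/q)^{(q-1)k}$, while $T_S$ has probability $q^{-k}$. By the binomial estimate used for (A.5), the blocks have total probability at least $1/\sqrt{8k}$. Hence the regret is at least $c/\sqrt k$ whenever $nb\le1$, that is, whenever

$$nq^{-k}\le\Big(1+\frac1{q-1}\Big)^{(q-1)k}.$$

Since $(1+1/(q-1))^{q-1}\to e$, no base smaller than $e$ ensures exponentially small regret for all $q$.

Next let $W$ be uniform on the binary vectors with exactly $k$ ones. Each $T_S$ with $|S|=k$ contains exactly one support point. Taking these points as blocks gives regret at least $c\min\{1,\binom pk/n\}$. ■

**Proof of the approximation in the Example.** The counting is similar to that in Boppana (1997). For $i=1,\dots,p$ in turn, replace the $i$th side of every box by the union of the bins contained in it. Each side loses length at most $2/q$. Let $A^{(i)}$ be the union after step $i$, with $A^{(0)}=A$. Up to a null set, $A^{(p)}$ is a union of cells of order at most $k$.

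Let $G_i$ be the set of points of $A^{(i-1)}$ such that every box of that stage containing the point restricts coordinate $i$. Consider a line parallel to axis $i$. If it meets a box that leaves coordinate $i$ free, nothing is lost on it at step $i$. Otherwise its intersection with $A^{(i-1)}$ lies in $G_i$ and is a finite union of intervals of length at least $h$. Let $u$ be the length of this union. A minimal subcover covers no point more than twice, so it has at most $2u/h$ intervals. The loss on the line is thus at most $4u/(hq)$. Integrating over lines,

$$P(A^{(i-1)}\setminus A^{(i)})\le\frac{4P(G_i)}{hq}.$$

Finally, a point $x$ lies in at most $k$ of the sets $G_i$. To see this, take the largest $i$ with $x\in G_i$ and a box of $A^{(i-1)}$ containing $x$. The earlier versions of this box also contain $x$, so the box restricts every coordinate $i'$ with $x\in G_{i'}$. Summing over $i$ gives $P(A\setminus A^{(p)})\le4k/(hq)$. ■
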